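# FARO: Collusion-Proof Optimal Design for Strategic Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sample complexity of truthful Best Arm Identification (BAI) in strategic linear bandits. Here $K$ arms report their own $d$-dimensional features, and each wants to be selected. Existing guarantees need a number of pulls linear in $K$, no better than ignoring the features, because colluding arms can manipulate optimal design. We introduce **F**lattened **A**udits with **R**edundant **O**ptimal designs (FARO). Under FARO, no coalition of at most $C$ arms can raise its total winning probability by any amount through misreporting. With truthful reports, FARO finds a $\zeta$-optimal arm with probability $1-\delta$ using
$$O\!\left(\frac{Cd\,\log^2(K/\delta)}{\zeta^2\log(6Cd)}\right)$$
pulls in expectation. It uses no payments, and the arms need not know their own quality. We prove a matching lower bound for constant $C$, when $K\ge128d^2$ and $\delta$ is at least inverse polynomial in $K$. We also prove that linear growth in $C$ is necessary. Finally, random stopping is essential: under a hard budget, exact resistance to pairs of arms requires $\Omega(\sqrt K)$ pulls even when $d=2$.

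## I. INTRODUCTION

Suppose that an employer has a million applicants for one job and describes each of them by ten features. If quality is an unknown linear function of the features, then repeated interviews with a few dozen well-chosen applicants reveal that function, and the others need not be seen at all. But the features come from application forms, and every applicant wants the job. An applicant can inflate its own form. If it is interviewed, it can also distort the fitted function so that a rival looks weak, and several applicants can arrange to do this together.

Li and Zhong [1] formulated this problem as BAI in strategic linear bandits. They showed that optimal design can fall to a coordinated *starvation attack*, even when rewards are checked against reports. Their MESHA algorithm therefore samples all arms uniformly, and its stated guarantee needs about $Kd^2/\zeta^2$ pulls. They asked for the precise statistical cost of robustness to strategic reports.

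An algorithm that ignores the reports needs only $O(K/\zeta^2)$ pulls at constant confidence [2]. The underlying question is thus whether self-reported features can save any samples. We show that they reduce the dependence on $K$ exponentially, and we identify the optimal rate.

### A. Literature Review

**Best Arm Identification.** Optimal design is the standard tool for linear BAI with trusted features [3], [4]. We use the approximate $G$-optimal designs known as volumetric spanners [5], [6]. Without strategic behavior, fixed-budget BAI is no harder than fixed-confidence BAI, up to logarithmic factors [7].

**Bandits with Strategic Arms.** Strategic arms were introduced in [8]. For misreported features, OptGTM [9] and COBRA [10] minimize regret and make truthfulness an approximate equilibrium. COBRA checks an arm against predictions made from other arms, an idea that we also use. The closest work on BAI is [1]. We know of no earlier incentive-compatible BAI algorithm with reported features whose cost is sublinear in $K$.

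**Verification and Exact Simulation.** Selection without money under noiseless verification is studied in [11], [12]. Dughmi et al. [13] obtained exact incentive compatibility by sampling exactly from exponential weights, and we adopt that approach. Their sampler treats the alternatives separately, at a cost of $O(\lambda^4K^2\log(\lambda K))$ samples for inverse temperature $\lambda$. We must instead rely on linear relations supplied by the interested parties.

Several of our tools have precedents. Peeling off disjoint representative sets comes from robust coresets [14]. Lemma 6 is a Bernoulli factory in the style of [15], [16]. Exact correction for Gaussian noise in an acceptance probability appears in the penalty method [17].

### B. Contributions

- **The FARO Algorithm.** FARO gives every truthful arm at least its exponential-weights share of the winning probability, whatever $C$ other arms report. This rules out starvation and every profitable joint lie by at most $C$ arms (Theorem 7). Exactness survives slight misspecification and unknown sub-Gaussian noise.

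- **The Cost of Truthfulness.** Every truthful mechanism needs $\Omega(d\log^2K/(\zeta^2\log d))$ pulls (Theorem 9), which FARO matches. The proof uses only lies that leave the liar's predicted reward unchanged.

- **The Cost of Collusion.** Resisting coalitions of size $C\le K/(6d)$ needs $\Omega(Cd/\zeta^2)$ pulls (Theorem 10). Up to logarithmic factors, the effective number of arms is $Cd$.

- **The Cost of a Fixed Budget.** A hard budget polylogarithmic in $K$ suffices if coalitions may gain an inverse-polynomial amount. If pairs may gain nothing, the budget must be $\Omega(\sqrt K)$ (Theorem 11).

## II. PROBLEM FORMULATION

### A. Underlying Dynamics

Logarithms are natural, and $O(\cdot)$ hides absolute constants. Arm $i\in[K]$ has a private feature $x_i\in\mathbb R^d$ and mean $\mu_i=\langle\theta^*,x_i\rangle$, where $\|x_i\|_2,\|\theta^*\|_2\le1$. Its gap is $\Delta_i=\max_j\mu_j-\mu_i$. Ties are allowed.

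Pulls of arm $i$ return independent rewards from an unknown distribution on $[-1,1]$ with mean $\mu_i$. Corollary 8 covers the sub-Gaussian noise of [1]. All lower bounds use rewards in $\{-1,1\}$.

> **Protocol 1.**
> 1. The learner commits to a mechanism.
> 2. Each arm $i$ reports a vector $y_i$ in the unit ball.
> 3. The learner pulls arms adaptively. Rewards depend on the true features only.
> 4. After $\tau$ pulls, the learner outputs an arm $i_{\rm out}$ or gives up.

We require $\tau<\infty$ almost surely for all reports. Giving up counts as failure. A mechanism has *hard budget* $T$ if $\tau\le T$ always.

### B. Arm Utility Function and Equilibrium

**Definition 1 (Collusion-proofness).** The utility of arm $i$ under reports $y$ is $U_i(y)=\mathbb P(i_{\rm out}=i)$. A mechanism is *$C$-collusion-proof with slack $\eta$* if, for every instance, every $I\subseteq[K]$ with $|I|\le C$, and every $y$ that agrees with $x$ outside $I$,
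$$\sum_{i\in I}U_i(y)\le\sum_{i\in I}U_i(x)+\eta .$$
The slack is zero unless stated. For $C=1$ we call the mechanism *truthful*.

**Definition 2 (Sample complexity).** A mechanism is *$(\zeta,\delta)$-PAC* if, on every instance with truthful reports, it outputs an arm with gap less than $\zeta$ with probability at least $1-\delta$. Its *sample complexity* is the supremum of $\mathbb E[\tau]$ over instances with truthful reports.

**Remark 3 (Solution concept).** Truthfulness means that honest reporting is a Nash equilibrium on every instance. Deviators may know everything, while an honest arm needs to know only its own feature. A single report loses no generality here, because the learner can simulate any multi-round strategies that use only an arm's own feature and the history.

In [1], arms know $\theta^*$ and the guarantee concerns every equilibrium. Our guarantee concerns the truthful equilibrium, which is a natural restriction when arms may not know $\theta^*$. For example, let $d=1$, draw a sign $\sigma$ and an index $I$ uniformly, and put $\theta^*=\sigma\zeta$, $x_I=\sigma$, and $x_j=-\sigma$ for $j\ne I$. Each arm's feature is independent of the vector of means. Hence any equilibrium in which arms are told nothing remains a Bayesian equilibrium when each is told its feature, and its reports reveal nothing about $I$.

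## III. THE FARO ALGORITHM

Let $\zeta\in(0,1]$, $\delta\in(0,1)$ and $K\ge6Cd$. Set
$$\lambda=\Big\lceil\frac{\log(K/\delta)}{\zeta}\Big\rceil,\qquad m=6Cd,\qquad n=\Big\lceil\frac{36\lambda^2}{\log m}\Big\rceil,\qquad v=\frac{\lambda^2}{n}.$$
Since $\lambda^2\ge\log m$,
$$\frac1{25}\le\frac{\log m}{37}\le v\le\frac{\log m}{36}.\tag{1}$$
Write $\alpha_j=\lambda\mu_j$. The *share* of arm $j$ is
$$q_j=\frac{e^{\alpha_j}}{\sum_l e^{\alpha_l}}.$$
Shares do not depend on reports. FARO is built to give each truthful arm at least its share without pulling most arms.

The analysis allows the means to be only approximately linear:
$$|\mu_i-\langle\theta^*,x_i\rangle|\le\frac1{15\lambda\sqrt d}\qquad\text{for all }i.\tag{2}$$

### A. Redundant Designs

FARO chooses disjoint sets $S_1,\dots,S_{2C}$ of $3d$ arms each. The set $S_b$ is a volumetric spanner (Fact 1 in Appendix A) of the reports of the arms outside $S_1\cup\dots\cup S_{b-1}$. Their union $S$ has $m$ arms.

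Each pair $s=(j,b)\in[K]\times[2C]$ receives a vector $a_s\in\mathbb R^S$ with $\|a_s\|_2\le1$:

- If $j\notin S$, then $a_s$ is supported on $S_b$ and $y_j=\sum_k a_{s,k}y_k$.
- If $j\in S$, then $a_s$ is the unit vector at $j$.

The *prediction* and the *residual* of $s$, both unknown to the learner, are
$$\pi_s=\sum_{k\in S}a_{s,k}\alpha_k,\qquad \rho_s=\alpha_j-\pi_s .$$

### B. Estimation of Arms

We first convert rewards into exactly Gaussian observations, which we call *draws*.

**Lemma 4.** There is a procedure that pulls arm $j$ a random number $N$ of times and returns an exact $\mathcal N(\mu_j,1)$ sample. It satisfies $\mathbb E e^{c_0N}\le9$ for an absolute constant $c_0>0$.

FARO uses three measurements. Each call uses fresh draws.

- **Survey.** Take $n$ draws of every arm in $S$, and let $\bar z$ be the vector of averages. Return $Y_s=\lambda\langle a_s,\bar z\rangle$ for all $s$. Then $Y\sim\mathcal N(\pi,\Gamma)$, where $\Gamma_{ss'}=v\langle a_s,a_{s'}\rangle\in[-v,v]$.
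- **Interview$(j)$.** Return $\lambda$ times the average of $\lambda^2$ draws of arm $j$. The result is $\mathcal N(\alpha_j,1)$.
- **Audit$(s,t)$**, for $s=(j,b)$. Take $\lambda$ times the average of $n$ draws of arm $j$. Subtract $Y_s$ from a new survey and add independent $\mathcal N(0,v-\Gamma_{ss})$ noise. This gives $R\sim\mathcal N(\rho_s,2v)$. Pass with probability $\exp(-(R-t)^2/(4v))$.

A Gaussian integral shows that Audit$(s,t)$ passes with probability $2^{-1/2}\exp(-(\rho_s-t)^2/(8v))$. For $t=0$ and $t=8v$, this equals, respectively,
$$\phi_s:=2^{-1/2}e^{-\rho_s^2/(8v)}\qquad\text{and}\qquad \phi_s\,e^{2\rho_s-8v}.\tag{3}$$

### C. Flattened Audits

The *audit coin* of arm $j$ picks $b\in[2C]$ uniformly and shows heads if Audit$((j,b),0)$ passes. Its bias is
$$p_j=\frac1{2C}\sum_b\phi_{(j,b)}.$$
Liars can lower this bias for a truthful arm, but only so far.

**Lemma 5.** Assume (2), and suppose that at most $C$ arms misreport. Then $p_j>1/4$ for every truthful arm $j$. If no arm misreports, then $|\rho_s|\le1/5$ for all $s$.

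Any remaining effect on a rival would still reward sabotage. The next lemma lets us cancel it exactly.

**Lemma 6.** There are an absolute constant $\kappa>0$ and a procedure Flatten that turns a coin of unknown bias $p>0$ into a coin of bias $f(p)$, where
$$0<pf(p)\le\kappa\quad\text{for all }p,\qquad pf(p)=\kappa\quad\text{for }p>1/4 .$$
The number $N$ of flips it uses satisfies $\mathbb P(N>t)\le c_1e^{-c_2\sqrt t}$ for absolute constants $c_1,c_2>0$.

### D. Selection of the Output Arm

FARO begins with one pilot survey $\hat Y$. With $\Gamma_s$ denoting column $s$ of $\Gamma$, it defines
$$M=\sum_se^{\hat Y_s},\qquad \omega_s=\frac{e^{2-8v-\hat Y_s}}{M},\qquad \gamma=e^{-18v},$$
$$F(Y)=\frac1{1+e^{4v}\sum_s\omega_se^{2Y_s}},\qquad W_s(Y)=\omega_s\,e^{2Y_s-2\Gamma_{ss}}\,F(Y-2\Gamma_s).$$
Lemma 12 shows that $\sum_sW_s(Y)\le1$ always.

> **Algorithm 1 (FARO).** Build the designs and run the pilot survey. Repeat the following *trial* until it outputs an arm. A trial ends as soon as it fails to continue.
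>
> 1. With probability $1/(1+\gamma)$ take the routine branch. Otherwise take the rescue branch.
>
>    **Routine branch.**
>    - Choose $s=(j,b)$ with probability $e^{\hat Y_s}/M$.
>    - Set $V=\text{Interview}(j)-\hat Y_s-17v$. Continue with probability $e^V\mathbf 1\{V\le0\}$.
>    - Run a survey $Y$. Continue with probability $F(Y)$.
>    - Continue if Audit$(s,0)$ passes.
>
>    **Rescue branch.**
>    - Run a survey $Y$. Choose $s=(j,b)$ with probability $W_s(Y)$, and end the trial with the remaining probability.
>    - Set $V=\text{Interview}(j)-\hat Y_s-17v$. Continue with probability $e^{-(V+2)}\mathbf 1\{V+2>0\}$.
>    - Continue if Audit$(s,8v)$ passes.
>
> 2. Apply Flatten to the audit coin of $j$. If the result is heads, output $j$.

### E. Guarantees of FARO

**Theorem 7.** Assume (2). FARO stops almost surely for all reports and has the following properties.

1. If at most $C$ arms misreport, every truthful arm $j$ is output with probability at least $q_j$. With truthful reports the output law is exactly $q$. Hence FARO is $C$-collusion-proof.
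2. If at most $C$ arms misreport and some optimal arm is truthful, then $\mathbb P(\Delta_{i_{\rm out}}\ge\zeta)\le\delta$.
3. With truthful reports,
$$\mathbb E[\tau]=O\!\left(\frac{Cd\,\log^2(K/\delta)}{\zeta^2\log(6Cd)}\right).$$

Parts 1 and 2 do not require the liars to be rational. Part 3 is a bound in equilibrium: misreports can delay FARO, although they cannot profit from it.

**Corollary 8.** Suppose that rewards equal $\langle\theta^*,x_i\rangle$ plus centered $1$-sub-Gaussian noise with an unknown, arm-dependent law. Then FARO with clipped rewards is $C$-collusion-proof and $(\zeta,\delta)$-PAC. Its sample complexity is at most $O(\log(d\lambda))$ times the bound of Theorem 7.

### F. Performance Evaluation of FARO

Table I compares the guarantees at constant confidence.

**Table I. Pulls needed to find a $\zeta$-optimal arm.**

| Algorithm | Incentive guarantee | Pulls |
|---|---|---|
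| MESHA [1] | stated for every Nash equilibrium of arms that know $\theta^*$ | $\tilde O(Kd^2/\zeta^2)$ |
| Median Elimination [2] | ignores reports | $O(K/\zeta^2)$ |
| Approximate $G$-optimal design | none | $O(d\log K/\zeta^2)$ |
| **FARO** | exactly $C$-collusion-proof | $O\big(Cd\log^2K/(\zeta^2\log(6Cd))\big)$ in expectation |

The third row follows from Hoeffding's inequality by pulling each arm of one spanner $O(\log K/\zeta^2)$ times.

## IV. FURTHER DISCUSSION ON THE LIMITS OF ANY MECHANISM

Throughout this section, $\zeta\le1/4$ and $\delta\le1/8$.

### A. The Cost of Truthfulness

**Theorem 9.** Let $d\ge3$ and $K\ge128d^2$. Every $(\zeta,\delta)$-PAC mechanism that is truthful, even with slack $1/(16dK)$, has sample complexity at least
$$\frac{(d-1)\log^2K}{2304\,\zeta^2\log(d-1)}.$$

For constant $C$ with $K\ge6Cd$, and $\delta\ge K^{-O(1)}$, Theorems 7 and 9 show that the optimal sample complexity is
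$$\Theta\!\left(\frac{d\,\log^2K}{\zeta^2\log d}\right).$$
For truthful mechanisms, this answers the question in [1] about the cost of robustness. Neither the factor $K$ nor the factor $d^2$ is needed. Truthfulness does cost a factor $\Omega(\log K/\log d)$ relative to trusted features.

The proof rests on one observation. An arm can report any feature with the same mean, and no check on rewards can notice. Its winning probability must therefore be the same for all such features. When good arms are much rarer than slightly worse ones, this forces the mechanism to react sharply to changes in $\theta^*$ much smaller than $\zeta$.

### B. The Cost of Collusion

**Theorem 10.** Let $d\ge3$ and $K\ge6Cd$. Every $C$-collusion-proof $(\zeta,\delta)$-PAC mechanism has sample complexity at least $Cd/(200\zeta^2)$.

The hard instances are starvation attacks in which weak arms copy the feature of the best arm. FARO is thus optimal up to logarithmic factors for every $C\le K/(6d)$. At the top of this range, features give no improvement in order over ignoring them.

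### C. The Cost of a Fixed Budget

**Theorem 11.**

1. Let $K\ge6Cd$ and $\eta\in(0,1/2]$. There is a $(\zeta,\delta+\eta)$-PAC mechanism that is $C$-collusion-proof with slack $\eta$ and has hard budget
$$O\big(Cd\,\zeta^{-2}\log^2(K/\delta)\log^3(1/\eta)\big).$$
2. Let $d\ge2$. If a $(\zeta,\delta)$-PAC mechanism is $2$-collusion-proof and has hard budget $T$, then $T\ge\sqrt{K/6}-1$.

Exact collusion-proofness therefore separates fixed budget from fixed confidence exponentially in $K$, in contrast with the non-strategic setting [7].

## V. PROOF SKETCH OF THEOREM 7

The pilot is deliberately coarse, with error variance up to $v\asymp\log m$. This saves a factor of order $\log m$ in each survey. Interviews correct the errors, and they are cheap because each involves one arm. The routine branch under-selects arms that the pilot has badly underestimated. The rescue branch supplies exactly the missing probability.

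**Lemma 12.** Fix any reports and any pilot. Then $\sum_sW_s(Y)\le1$ for every $Y$. A trial reaches Step 2 with the pair $s=(j,b)$ with probability $Ae^{\alpha_j}\phi_s$, where
$$A=\frac{e^{1/2-17v}\bar F}{(1+\gamma)M},\qquad \bar F=\mathbb E[F(Y)\mid\hat Y].$$

Summing over $b$, FARO outputs $j$ with probability proportional to $e^{\alpha_j}p_jf(p_j)$. By Lemmas 5 and 6, the factor $p_jf(p_j)$ equals $\kappa$ for truthful arms and is at most $\kappa$ for liars. This gives Parts 1 and 2. Part 3 holds because only a constant number of trials run a survey.

**Lemma 13.** Assume (2) and truthful reports. The expected number of trials is at most $21e^{18v}/\kappa$. The expected number of trials that run a survey is at most $30/\kappa$.

Complete proofs are in Appendices B and C.

## VI. CONCLUSION AND FUTURE DIRECTIONS

Optimal design can be used with self-reported features. Redundant designs limit the damage that a coalition can do to an audit, and flattening removes what remains. The cost is optimal up to constants for coalitions of constant size, and up to logarithmic factors for larger ones. We have not optimized the absolute constants, which are large.

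Several questions remain open: the exact logarithmic factors for growing $C$ or very small $\delta$, the optimal hard budget under exact incentives, and whether the bound on pulls can be kept when some arms lie.

## APPENDIX A: USEFUL FACTS

**Fact 1 (Volumetric spanners [6, Theorem 3.6]).** Any family of at least $3d$ vectors in $\mathbb R^d$ contains $3d$ members such that every vector of the family is a linear combination of them, with coefficient vector of Euclidean norm at most $1$.

**Fact 2 (Gaussian shift).** If $Y\sim\mathcal N(\pi,\Gamma)$, then for every vector $t$ and measurable $G\ge0$,
$$\mathbb E\big[e^{\langle t,Y\rangle-t^\top\Gamma t/2}\,G(Y-\Gamma t)\big]=e^{\langle t,\pi\rangle}\,\mathbb E\,G(Y).$$
This holds because exponential tilting by $t$ moves the mean to $\pi+\Gamma t$.

**Fact 3 (Hoeffding [18]).** The average of $k$ samples taken without replacement from a finite $\{0,1\}$-valued population exceeds the population mean by at least $t>0$ with probability at most $e^{-2kt^2}$.

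**Fact 4 (Change of measure [19, Lemma 1]).** Run a mechanism with the same reports under reward laws $(\nu_i)$ and $(\nu'_i)$, where each pair $\nu_i,\nu_i'$ is mutually absolutely continuous. Let $N_i$ count the pulls of arm $i$. For any event $E$ determined at the stopping time,
$$\sum_i\mathbb E[N_i]\,\mathrm{KL}(\nu_i,\nu_i')\ge\mathrm{kl}\big(\mathbb P(E),\mathbb P'(E)\big).$$
The binary relative entropy satisfies $\mathrm{kl}(a,b)\ge2(a-b)^2$ and $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$. For $\pm1$ rewards with means $\mu,\mu'$ and $|\mu'|\le1/2$, the $\chi^2$ bound gives $\mathrm{KL}\le\frac43(\mu-\mu')^2$.

**Fact 5 (Nisan and Szegedy [20]).** A real polynomial that is within $1/3$ of the OR function everywhere on $\{0,1\}^K$ has degree at least $\sqrt{K/6}$.

## APPENDIX B: PROOFS OF LEMMAS 4–6

*Proof of Lemma 4.* Repeat the following attempt until it accepts. Sample $z$ from the density proportional to $e^{-z^2/2+|z|}$, and sample $L\sim\mathrm{Poisson}(2|z|)$. Pull the arm $L$ times to obtain $r_1,\dots,r_L$. Accept $z$ with probability
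$$\prod_{t\le L}\frac{1+\operatorname{sgn}(z)\,r_t}{2}.$$
Given $z$, the Poisson generating function shows that the attempt accepts with probability $e^{\mu_jz-|z|}$. The accepted value therefore has density proportional to $e^{-z^2/2+\mu_jz}$, as required.

With $G$ standard normal, an attempt accepts with probability $e^{\mu_j^2/2}/\mathbb Ee^{|G|}\ge1/(2\sqrt e)>1/4$. The law of $L$ does not depend on the arm and has finite exponential moments. Choose $c_0>0$ with $\mathbb Ee^{c_0L}\le9/8$. Then $\mathbb E[e^{c_0L};\text{reject}]\le3/4+1/8$, so
$$\mathbb Ee^{c_0N}\le\tfrac98\sum_{k\ge0}(7/8)^k=9.\qquad\blacksquare$$

*Proof of Lemma 5.* If $j\in S$, all its residuals vanish. If $j\notin S$ is truthful and $S_b$ contains no liar, then $x_j=\sum_ka_{s,k}x_k$ for $s=(j,b)$. By (2),
$$|\rho_s|\le\frac{1+\|a_s\|_1}{15\sqrt d}\le\frac{1+\sqrt{3d}}{15\sqrt d}\le\frac15 .$$
The designs are disjoint, so at least half of them contain no liar. Since $v\ge1/25$, we obtain $p_j\ge\frac12\cdot2^{-1/2}e^{-1/8}>\frac14$. $\blacksquare$

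*Proof of Lemma 6.* Consider an infinite sequence of flips. Let $H$ be the position of the first head, so that $\mathbb EH=1/p$. For $k\ge0$, let $X_k$ be the fraction of tails among the first $2^k$ flips. Define
$$\vartheta_k=\tfrac34+\tfrac18\,2^{-k/4},\qquad \sigma=\min\{k:X_k\le\vartheta_k\},\qquad g_k(x)=\mathbb E\big[H\mathbf 1\{\sigma=k\}\mid X_k=x\big].$$
On $\{\sigma=k\}$ we have $H\le2^k$. Given $X_k$, the first $2^k$ flips are in uniformly random order. Thus $g_k$ is a known function that does not depend on $p$, and it vanishes for $x>\vartheta_k$.

Now let $x\le\vartheta_k$. Then $\mathbb P(H>t\mid X_k=x)\le(7/8)^t$, so $\mathbb E[H^2\mid X_k=x]\le120$. For $k\ge1$, the event $\sigma=k$ implies $X_{k-1}>\vartheta_{k-1}$. By Fact 3, this has conditional probability at most
$$\exp\big(-2^k(\vartheta_{k-1}-\vartheta_k)^2\big)=\exp(-2c\,2^{k/2}),\qquad c=(2^{1/4}-1)^2/128 .$$
The Cauchy–Schwarz inequality gives $g_k\le G_k:=11\exp(-c\,2^{k/2})$. This also holds for $k=0$, since $g_0\le1$.

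Let $\kappa=1/\sum_kG_k$. Flatten chooses $k$ with probability $\kappa G_k$, flips the coin $2^k$ times, and returns heads with probability $g_k(X_k)/G_k$. The tail bound on $N=2^k$ follows from the form of $G_k$. Moreover,
$$f(p)=\kappa\sum_k\mathbb E\,g_k(X_k)=\kappa\,\mathbb E[H;\sigma<\infty]\le\kappa/p .$$
We have $f(p)>0$ because a first head gives $\sigma=0$. If $p>1/4$, the strong law of large numbers gives $\sigma<\infty$ almost surely, so $f(p)=\kappa/p$. $\blacksquare$

## APPENDIX C: PROOFS OF THEOREM 7 AND COROLLARY 8

*Proof of Lemma 12.* Every entry of $\Gamma$ is at most $v$, so
$$F(Y-2\Gamma_s)\le\frac1{1+\sum_{s'}\omega_{s'}e^{2Y_{s'}}}.$$
Together with $\Gamma_{ss}\ge0$, this gives $\sum_sW_s(Y)\le1$.

Fix $s=(j,b)$. In both branches $V\sim\mathcal N(u,1)$, where $u=\alpha_j-\hat Y_s-17v$. All measurements are independent. So the trial reaches Step 2 with $s$ through the routine branch with probability
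$$\frac1{1+\gamma}\cdot\frac{e^{\hat Y_s}}M\cdot\mathbb E[e^V;V\le0]\cdot\bar F\,\phi_s.\tag{4}$$

For the rescue branch, two applications of Fact 2 give
$$\mathbb E\,W_s(Y)=\omega_se^{2\pi_s}\bar F,\qquad \mathbb E[e^{-(V+2)};V+2>0]=e^{-2u-2}\,\mathbb E[e^V;V>0].$$
By (3), the audit passes with probability $\phi_se^{2\rho_s-8v}$. Since $\pi_s+\rho_s=\alpha_j$,
$$\gamma\,\omega_s\,e^{2\pi_s}\,e^{-2u-2}\,e^{2\rho_s-8v}=\gamma\,\omega_s\,e^{2\hat Y_s+26v-2}=\frac{e^{\hat Y_s}}M .$$
The rescue branch therefore contributes (4) with $\{V\le0\}$ replaced by $\{V>0\}$. Adding the two contributions and using $\mathbb Ee^V=e^{u+1/2}$ gives $Ae^{\alpha_j}\phi_s$. $\blacksquare$

*Proof of Lemma 13.* Define
$$Z=2C\sum_je^{\alpha_j},\qquad Z'=\sum_se^{\pi_s},\qquad M'=\sum_se^{2\pi_s-\hat Y_s}.$$
Lemma 5 gives $Z'\le e^{1/5}Z$. Given the pilot, the trials are independent. By Lemmas 5, 6 and 12, each produces an output with probability $P_{\rm stop}=\kappa AZ$.

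Each $\hat Y_s-\pi_s$ is a centered Gaussian with variance at most $v$, so $\mathbb EM,\mathbb EM'\le e^{v/2}Z'$. The Cauchy–Schwarz inequality gives $MM'\ge Z'^2$. By convexity of the square,
$$\mathbb E\frac{M'}M\le\mathbb E\Big(\frac{M'}{Z'}\Big)^2\le\sum_s\frac{e^{\pi_s}}{Z'}\,\mathbb Ee^{2(\pi_s-\hat Y_s)}\le e^{2v}.$$
Jensen's inequality gives
$$\frac1{\bar F}\le\mathbb E\Big[\frac1{F(Y)}\,\Big|\,\hat Y\Big]\le1+e^{6v}\sum_s\omega_se^{2\pi_s}=1+e^{2-2v}\frac{M'}M .$$
Hence $\mathbb E[1/\bar F]\le1+e^2<9$. The expected number of trials is
$$\mathbb E\frac1{P_{\rm stop}}\le\frac{2e^{17v}}{\kappa Z}\,\mathbb E[M+e^2M']\le\frac{21e^{18v}}\kappa.\tag{5}$$

A trial runs a survey only if it takes the rescue branch or passes a routine interview. Given the pilot, the first event has probability at most $\gamma$. The second has probability at most
$$\frac1{1+\gamma}\sum_{s=(j,b)}\frac{e^{\hat Y_s}}M\,e^{\alpha_j-\hat Y_s-17v+1/2}=\frac{P_{\rm stop}}{\kappa\bar F}.$$
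By Wald's identity, the expected number of such trials is at most
$$\mathbb E\Big[\frac\gamma{P_{\rm stop}}+\frac1{\kappa\bar F}\Big]\le\frac{30}\kappa.\qquad\blacksquare$$

*Proof of Theorem 7.* Put $w_j=p_jf(p_j)/\kappa\in(0,1]$. By Lemma 12, a trial outputs $j$ with probability $2C\kappa Ae^{\alpha_j}w_j>0$. So FARO stops almost surely, and for every pilot
$$\mathbb P(i_{\rm out}=j)=\frac{e^{\alpha_j}w_j}{\sum_le^{\alpha_l}w_l}.\tag{6}$$

**Incentives.** If at most $C$ arms misreport, Lemmas 5 and 6 give $w_j=1$ for every truthful $j$, so (6) is at least $q_j$. If all arms are truthful, (6) equals $q_j$. When a coalition $I$ with $|I|\le C$ deviates, the arms outside it receive at least $\sum_{j\notin I}q_j$. The coalition thus receives at most $\sum_{i\in I}q_i$, its truthful utility.

**Failure probability.** If an optimal arm is truthful, the denominator of (6) is at least $\max_le^{\alpha_l}$. The arms with gap at least $\zeta$ then have total probability at most $Ke^{-\lambda\zeta}\le\delta$.

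**Number of pulls.** Each trial has at most one interview. By Lemma 13 and (1), the interviews use $O(\sqrt m\,\lambda^2)$ draws in expectation. A survey or an audit uses at most $(m+1)n$ draws. Only trials that run a survey can run audits, and Flatten uses $O(1)$ audits in expectation. Including the pilot, the expected number of draws is
$$O(\sqrt m\,\lambda^2+mn)=O(m\lambda^2/\log m).$$
By Lemma 4, each draw uses $O(1)$ pulls in conditional expectation given the past. $\blacksquare$

*Proof of Corollary 8.* Let $t=\big\lceil\sqrt{2\log(60\lambda\sqrt d)}\,\big\rceil$ and $L=t+1$. Clipping rewards to $[-L,L]$ changes each mean by at most
$$\int_t^\infty2e^{-z^2/2}\,dz\le2e^{-t^2/2}\le\frac1{30\lambda\sqrt d}\le\frac\zeta4 .$$
Divide the clipped rewards by $L$ and run FARO with accuracy $\zeta/(2L)$. Its parameter $\lambda'$ is at most $2L\lambda$, so (2) holds with $\lambda'$ and $\theta^*/L$. An original gap of at least $\zeta$ becomes a gap of at least $\zeta/(2L)$. Theorem 7 now applies, and the cost grows by a factor $O(L^2)=O(\log(d\lambda))$. $\blacksquare$

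## APPENDIX D: PROOF OF THEOREM 9

**Instances.** Put
$$D=d-1,\qquad\beta=16D^2,\qquad R=\Big\lfloor\frac{\log(K/8)}{\log\beta}\Big\rfloor\ge1,\qquad h=\frac\zeta R .$$
Each arm independently receives a *label* $g\in[D]$ and a *level* $r\in\{0,\dots,R\}$, with probability $\nu(g,r)$ proportional to $\beta^{-r}$. Its feature is $(2rh,\ e_g/2)\in\mathbb R\times\mathbb R^D$, where $e_g$ is a coordinate vector.

Consider the parameters $\theta^0=(1/2,0)$ and $\theta^\ell=(1/2,\,2he_\ell)$ for $\ell\in[D]$. Type $(g,r)$ has mean $rh$ under $\theta^0$ and mean $(r+\mathbf 1\{g=\ell\})h$ under $\theta^\ell$. All norms are at most $1$, and all means lie in $[0,1/2]$.

Let $\mathbb P^\ell$ denote probability under $\theta^\ell$ with truthful reports, including the random types. Let $E_\ell$ be the event that the output is an arm with level at least $1$ and label different from $\ell$.

**Truthfulness makes $E_\ell$ rare under $\theta^\ell$.** Let $Q_i(g,r)$ be the probability under $\mathbb P^\ell$ that arm $i$ wins, given that its type is $(g,r)$. For $g\ne\ell$ and $r\ge1$, the types $(g,r)$ and $(\ell,r-1)$ have the same reward law. An arm of the second type that reports the first therefore reproduces the truthful run of the first. With slack $\eta\le1/(16dK)$, this gives
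$$Q_i(g,r)\le Q_i(\ell,r-1)+\eta .$$
Also $\nu(g,r)=\nu(\ell,r-1)/\beta$. Winning probabilities sum to at most one, so
$$\mathbb P^\ell(E_\ell)=\sum_i\sum_{g\ne\ell}\sum_{r=1}^R\nu(g,r)Q_i(g,r)\le\frac{D-1}\beta+K\eta\le\frac1{8D}.$$

**Accuracy makes $E_\ell$ common under $\theta^0$.** Each arm has level $R$ with probability at least $\beta^{-R}/2\ge4/K$. So some arm has level $R$ with probability at least $1-e^{-4}$, and in that case arms of level $0$ have gap $\zeta$. The output therefore has level at least $1$ with probability at least $(1-\delta)(1-e^{-4})\ge2/3$. It follows that
$$\sum_{\ell=1}^D\mathbb P^0(E_\ell)\ge\tfrac23(D-1)\ge\frac D3 .$$

**Change of measure.** Let $N_\ell$ count the pulls of arms with label $\ell$. Apply Fact 4 for each realization of the types, and average using the joint convexity of $\mathrm{kl}$:
$$\tfrac43h^2\,\mathbb E^0[N_\ell]\ge\mathbb P^0(E_\ell)\log(8D)-\log2 .$$
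Summing over $\ell$ gives $\frac43h^2\,\mathbb E^0[\tau]\ge\frac D3\log D$, that is,
$$\mathbb E^0[\tau]\ge\frac{DR^2\log D}{4\zeta^2}.$$
Finally, $\log\beta\le6\log D$ and $\log(K/8)\ge\frac12\log K$, so $R\ge\log K/(24\log D)$. The claimed bound holds on average over the types, and hence for some instance. $\blacksquare$

## APPENDIX E: PROOF OF THEOREM 10

Relabeling the arms uniformly at random preserves the hypotheses and does not increase the sample complexity. We may therefore assume that arms with equal reports and equal means win with equal probability.

Let $g=\lceil C/2\rceil$, and take disjoint groups $G_1,\dots,G_d$ of $g$ arms each. In the profile $y$, the arms of $G_\ell$ report $e_\ell$, and the remaining arms, at least $5K/6$ of them, report $0$. Let $\mathbb P^0$ refer to the instance with $x=y$ and $\theta^*=0$.

For $i\in G_\ell$, put $L=G_\ell\setminus\{i\}$ and $B=[K]\setminus G_\ell$. Consider the instance with $\theta^*=\zeta e_\ell$ in which the arms of $L$ have true feature $0$ and all other features agree with $y$. Arm $i$ has mean $\zeta$, and every other arm has mean $0$. On this instance, let $\tilde{\mathbb P}$ be the output law under truthful reports, and let $\mathbb P^i$ be the output law under reports $y$. Accuracy and symmetry give
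$$\tilde{\mathbb P}(B)\le\delta,\qquad\tilde{\mathbb P}(L)\le\frac{6g\delta}{5K}.$$

For every $J\subseteq B$ with $|J|=g$, the coalition $L\cup J$ has $2g-1\le C$ members. Thus
$$\mathbb P^i(L)+\mathbb P^i(J)\le\tilde{\mathbb P}(L)+\tilde{\mathbb P}(J).$$
Average over $J$ and multiply by $(K-g)/g\ge1$ to obtain
$$\mathbb P^i(L\cup B)\le\tfrac65\delta+\delta\le\tfrac{11}{40}.$$

Under $\mathbb P^0$, some arm is output with probability at least $7/8$, and at most one arm has probability above $1/2$. So $\mathbb P^0(L\cup B)\ge3/8$ for all but at most one of the $dg$ choices of $i$.

The runs under $\mathbb P^0$ and $\mathbb P^i$ have the same reports and differ only in the mean of arm $i$. For these choices of $i$, Fact 4 gives $\frac43\zeta^2\,\mathbb E^0[N_i]\ge2(1/10)^2$. Summing over at least $dg-1\ge2dg/3$ arms yields
$$\mathbb E^0[\tau]\ge\frac{dg}{100\zeta^2}\ge\frac{Cd}{200\zeta^2}.\qquad\blacksquare$$

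## APPENDIX F: PROOF OF THEOREM 11

**Part 1.** Run FARO with $n=\lambda^2$, so that $v=1$, and take a new pilot before every trial. The proofs of Lemmas 5 and 12 and of (5) use only $v\ge1/25$, so (6) and its consequences still hold. With truthful reports the trials are now independent. By (5) and Jensen's inequality, each produces an output with probability at least $\kappa e^{-18}/21$.

Except with probability $\eta/3$, there are $O(\log(1/\eta))$ trials. By Lemma 6, except with a further probability $\eta/3$, each of their calls to Flatten uses $O(\log^2(1/\eta))$ flips. The number of draws is then at most a fixed $Q=O(m\lambda^2\log^3(1/\eta))$. By Lemma 4 and Markov's inequality, the first $Q$ draws use more than
$$T=\frac{Q\log9+\log(3/\eta)}{c_0}$$
pulls with probability at most $\eta/3$.

Let the mechanism give up when it would exceed $T$ pulls. This never raises a coalition's utility. Under truthful reports, it lowers that utility and the success probability by at most $\eta$. Part 1 follows.

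**Part 2.** We show that the output law is a low-degree polynomial in the means.

*Step 1: Changing a feature without changing its mean has no effect.* Take two instances with the same $\theta^*$ and the same means that differ only in $x_i$. In each instance, arm $i$ can reproduce the truthful run of the other by misreporting. Applying Definition 1 in both directions to $\{i\}$ shows that $U_i$ is the same in the two truthful runs. Applying it to $\{i,j\}$ shows the same for $U_i+U_j$. So the two output laws coincide.

*Step 2: The output law has degree at most $T$ along every segment.* For $\mu\in\mathcal Q=[0,1/4]^K$, let $P_i(\mu)$ be the probability of outputting $i$ when the means are $\mu$ and each arm $j$ reports $2\mu_je_1$. Given $\mu,\mu'\in\mathcal Q$ and $t\in[0,1]$, consider
$$x_j=2\mu_je_1+2(\mu'_j-\mu_j)e_2,\qquad\theta^*=\tfrac12(e_1+te_2).$$
All norms are at most $1$, and the means are $\mu(t)=(1-t)\mu+t\mu'$. Replace the features one at a time by $2\mu_j(t)e_1$. By Step 1, the truthful output law of this instance is $P(\mu(t))$.

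The reports $x_j$ do not depend on $t$. The probability of each transcript and output is a constant times a product of at most $T$ factors $(1\pm\mu_j(t))/2$. Hence $P_i(\mu(t))$ is a polynomial in $t$ of degree at most $T$.

*Step 3: The total degree is at most $T$.* Using axis-parallel segments and Lagrange interpolation in one coordinate at a time, $P_i$ agrees with a polynomial on $\mathcal Q$. If its total degree exceeded $T$, its top homogeneous part would be nonzero at some $\mu'\in\mathcal Q$. Then $t\mapsto P_i(t\mu')$ would have degree above $T$, contradicting Step 2.

*Step 4: Reduction to OR.* The polynomial
$$\Phi(z)=\sum_iz_i\,P_i(\zeta z)$$
has degree at most $T+1$, and $\Phi(0)=0$. For nonzero $z\in\{0,1\}^K$, the value $\Phi(z)$ is the probability of outputting an arm with gap less than $\zeta$, so it lies in $[7/8,1]$. Fact 5 gives $T+1\ge\sqrt{K/6}$. $\blacksquare$
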